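# THE PRICE OF PASSIVE TUNING IN LOCAL GRIFFIN–LIM ACCELERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a regular solution, the minimax parameters of accelerated Griffin–Lim (AGLA) give a contraction factor $q_\star=1-a$ that depends on the dominant transverse eigenvalue $\lambda_+$. Tuning these parameters from trajectory secants is known to recover $q_\star$ asymptotically, provided the spectral estimate is consistent. We determine the order of the finite-time cost of such tuning.

Our lower bound concerns rules that select among the minimax designs, rely on well-conditioned combinations of past secants, and exceed the resulting estimate of $q_\star$ by at most a small margin of order $1/n$. For every $\lambda_+\in[0.9,1)$ and every horizon, we construct a phase-retrieval instance with starting points arbitrarily near its solution from which all such rules have relative residual at least $q_\star^n e^{c\sqrt{an}}/100$ up to that horizon. The constant $c>0$ depends only on the conditioning threshold. Conversely, a running maximum of corrected Rayleigh quotients achieves $Cq_\star^n e^{C\sqrt{an}}$, and a sufficiently large $1/n$ margin reduces the overhead to a polynomial in $n$. Both upper bounds hold for the nonlinear iteration, started at rest sufficiently near any regular solution. They need no excitation or consistency hypothesis, and their constants do not depend on the instance.

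## 1 INTRODUCTION

The Griffin–Lim algorithm (GLA) recovers a signal from transform magnitudes by alternating projections (Griffin and Lim, 1984). FGLA and AGLA add inertia (Perraudin et al., 2013; Nenov et al., 2024). Anonymous (2026) finds the AGLA parameters that are minimax for the local spectral interval, and proposes an online method that estimates the upper edge $\lambda_+$ by Ritz values of secants.

The guarantee for that method has two halves. The estimate is consistent if the trajectory converges and is suitably excited. The trajectory converges at the designed root rate if the estimate is consistent and the iterates enter a small neighborhood. The coupled system is left open. A root rate also hides every subexponential loss. We therefore ask: *how closely can a method that tunes itself from its own trajectory follow the oracle, uniformly over instances?*

The obstacle is critical damping. A perfectly tuned mode has a double characteristic root, so it grows linearly relative to its designed decay. If slightly slower modes emerge one after another, this loss is paid repeatedly and the losses multiply.

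**Contributions.** Write $q_\star=1-a$ for the oracle factor. We obtain the following worst-case local overheads, measured as the relative residual divided by $q_\star^n$.

| Tuning within the minimax AGLA designs | Overhead | Result |
|---|---|---|
| Oracle (linearized) | $O(1+an)$ | Appendix C.2 |
| Every well-conditioned Ritz rule with zero or small margin, $\lambda_+\ge0.9$ | at least $e^{c\sqrt{an}}/100$ | Theorem 4.1 |
| Running maximum, zero margin | at most $Ce^{C\sqrt{an}}$ | Theorem 5.1(a) |
| Running maximum, large $1/n$ margin | at most $C(n+1)^C$ | Theorem 5.1(b) |

The lower bound allows unlimited memory, randomization, GLA fallback, and even knowledge of the instance. The upper bounds give an end-to-end local theory for an explicit estimator. Together they show that the order $1/n$ is the threshold at which a margin starts to remove the overhead.

**Related work.** The closest result is Theorem 6.1 of Anonymous (2026), described above. Its oracle factor coincides with that of the optimized gradient method tuned for quadratics (Kim and Fessler, 2018). Zheng and Chen (2026) study Chebyshev acceleration of alternating projections.

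Estimating a spectral edge during an iteration goes back to adaptive Chebyshev methods (Hageman and Young, 1981). Austin et al. (2024) tune momentum dynamically in the power method. Cavalcanti et al. (2025) estimate strong convexity online in Nesterov's method and prove local acceleration. Restarting is another route (O'Donoghue and Candès, 2015), and parameter-free methods attain optimal complexity up to constant factors (Lan et al., 2023). Kuruzov et al. (2026) study the memory that subspace methods need to accelerate without that parameter. Our question is finer than the order of complexity: we keep the oracle's leading constant and determine the order of the next term. We know of no earlier matching bounds of this kind. Conjugate gradients and cyclic Ritz step sizes (Gu, 2026) use different updates and lie outside our lower bound.

Several ideas in the proofs have classical sources. Delaying Ritz values through the choice of starting vector appears in Scott (1979). Our comparison lemma is of Sturm type. Adding a vanishing bias to an estimate is familiar from adaptive control (Kumar and Becker, 1982).

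## 2 PROBLEM SETUP AND REGULARITY

Let $\mathcal U\subset\mathbb C^d$ be a complex subspace of dimension at least two. Let $\mathcal M$ be the set of vectors with prescribed positive coordinate magnitudes, and put $G=P_{\mathcal U}P_{\mathcal M}$. All inner products are real. Fix $c^\star\in\mathcal U\cap\mathcal M$, with phase orbit $\mathcal O^\star$ and tangent space $V=T_{c^\star}\mathcal M$.

**Assumption 2.1 (Regularity).** $\mathcal U\cap V=\mathbb R\,ic^\star$.

The map $G$ is smooth near $\mathcal O^\star$ and commutes with global phase. Its derivative on $\mathcal U$ at $c^\star$ is $J=P_{\mathcal U}P_V|_{\mathcal U}$. This operator is self-adjoint, has spectrum in $[0,1]$, and fixes exactly $\mathcal U\cap V$. Put
$$H=I-J,\qquad \mathcal N=\mathcal U\cap(ic^\star)^\perp,\qquad \lambda_+=\|J|_{\mathcal N}\|<1 .$$
Since $H$ is invertible on $\mathcal N$, the residual $\|c-G(c)\|$ is comparable to $\operatorname{dist}(c,\mathcal O^\star)$ for $c\in\mathcal U$ near the orbit. In particular, the orbit is locally isolated.

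Let $q(\lambda)$ be the inverse of the increasing bijection
$$\Lambda(q)=\frac{q(3-q)}{1+q}$$
of $[0,1]$. The minimax design for $[0,\lambda]$ in Anonymous (2026, Equation 6.2) simplifies to $\gamma=1+q$, $\alpha=q/(3-q)$, $\beta=0$, with $q=q(\lambda)$. An online method thus chooses a *schedule* $q_n\in[0,1]$ and iterates
$$
\begin{aligned}
t_n&=t_{n-1}+\gamma_n\big(G(c_{n-1})-t_{n-1}\big),&\gamma_n&=1+q_n,\\
c_n&=t_n+\alpha_n(t_n-t_{n-1}),&\alpha_n&=q_n/(3-q_n).
\end{aligned}\tag{2.1}
$$
We always start at rest: $t_0=c_0\in\mathcal U$. The choice $q_n=0$ is a GLA step. Write
$$q_\star=q(\lambda_+),\quad a=1-q_\star,\quad g_n=c_n-G(c_n),\quad s_n=c_n-c_{n-1},\quad y_n=G(c_n)-G(c_{n-1}).$$
The *linearized dynamics* replace $G(c^\star+e)$ by $c^\star+Je$ and take $c_0-c^\star\in\mathcal N$.

**Definition 2.2 (Ritz rules).** Fix $\sigma\in(0,1]$ and $\kappa\ge0$. Consider the quotients
$$\frac{\langle\sum_{m<n}\xi_ms_m,\ \sum_{m<n}\xi_my_m\rangle}{\|\sum_{m<n}\xi_ms_m\|^2}
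\quad\text{for real }\xi\text{ with}\quad
\Big\|\sum_{m<n}\xi_ms_m\Big\|\ge\sigma\sum_{m<n}|\xi_m|\|s_m\|>0 .\tag{2.2}$$
Let $\widehat\lambda_n$ be the supremum of $1/2$ and these quotients, truncated at $1$, and put $\widehat q_n=q(\widehat\lambda_n)$. A *$(\sigma,\kappa)$-rule* is any way of choosing a schedule with
$$q_n\le\widehat q_n+\kappa\min\{1-\widehat q_n,\ 1/n\}.\tag{2.3}$$

For example, suppose a window of $p$ secants is accepted only when its normalized columns have least singular value at least $\sigma_0$. Its Ritz values are then quotients (2.2) with $\sigma=\sigma_0/\sqrt p$. With a fixed conditioning test of this kind, the zero-margin method of Anonymous (2026) is a $(\sigma,0)$-rule. This holds for any update period, with or without a running maximum or GLA fallback.

## 3 GEOMETRY LEAVES ONE EDGE TO LEARN

**Proposition 3.1 (Mirror symmetry and realizability).**

(a) For every regular instance, $J(ix)=i(x-Jx)$. The least transverse eigenvalue is $0$, and $\lambda_+\ge1/2$.

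(b) For any $\lambda_1,\dots,\lambda_M\in[1/2,1)$, some regular instance with $\dim\mathcal U=M+1$ and $d=2M+1$ has transverse spectrum $\{0\}\cup\{\lambda_j,1-\lambda_j:j\le M\}$.

The pairing in (a) is known from Fourier phase retrieval (Chen et al., 2018). It shows that the two-edge oracle of Anonymous (2026) always equals the one-edge oracle, so $q_\star$ is the right benchmark. It also makes $1/2$ a safe initial estimate. Part (b) turns spectral constructions into phase-retrieval instances. Proofs are in Appendix A.

## 4 WHAT MUST A PASSIVE TRAJECTORY PAY?

**Theorem 4.1 (Square-root lower bound).** For each $\sigma\in(0,1]$ there are $c_\sigma,\kappa_\sigma>0$ with the following property. Let $\lambda_+\in[0.9,1)$ and let $M\ge1$ be an integer. There are a regular instance with edge $\lambda_+$ and $\dim\mathcal U=M+1$, and a nonzero $v\in\mathcal N$, such that for all sufficiently small $\epsilon>0$, every $(\sigma,\kappa_\sigma)$-rule started at $c^\star+\epsilon v$ satisfies
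$$\|g_n\|\ \ge\ \tfrac1{100}\,q_\star^n\exp\!\big(c_\sigma\sqrt{an}\big)\,\|g_0\|\qquad\text{for all }n\le M^2/a .$$
Such a $v$ also exists on every regular instance with edge $\lambda_+$ whose spectrum is sufficiently dense in $[\lambda_+-a^2/10,\lambda_+]$. The required density depends on $\sigma$, $\lambda_+$ and $M$.

One starting point defeats all rules at once, because of the following monotonicity. In the linearized dynamics, let $e_n(\lambda)$ be the component of $t_n-c^\star$ along an eigenvector with eigenvalue $\lambda$, normalized by $e_0=1$.

**Lemma 4.2 (Comparison of schedules).** Let $q_m\le\bar q_m$ for $m\le n$, with responses $e_m$ and $\bar e_m$. Suppose $\lambda_0\in[1/2,1)$ and $\bar e_m(\lambda_0)>0$ for $m\le n$. Then, for $m\le n$ and $\l_0\le\lambda\le\lambda'<1$,
$$e_m(\lambda)\ge\bar e_m(\lambda)>0,\qquad 1\le\frac{e_m(\lambda')}{e_m(\lambda)}\le\frac{\bar e_m(\lambda')}{\bar e_m(\lambda)} .$$
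Both ratios are nondecreasing in $m$.

A lower schedule therefore damps slow modes less and also reveals them later. So it suffices to construct one schedule that stays ahead of its own Ritz values: no admissible rule can overtake it.

Our barrier has stages of length about $j/a$ and uses eigenvalues $\lambda_j$ about $a^2/j$ below the edge. During stage $j$, mode $j$ is nearly critically damped while mode $j+1$ remains hidden. Each stage costs a constant factor, and there are about $\sqrt{an}$ stages before time $n$. Full proofs are in Appendix B.

## 5 UNCONDITIONAL LOCAL RATE RECOVERY

One secant is enough to match this bound. Let $P_n$ project orthogonally away from $ic_n$, and define
$$\theta_n=1-\frac{\langle s_n,s_n-y_n\rangle+\|s_n\|^2\sqrt{(\|g_n\|+\|s_n\|)/\|c_n\|}}{\|P_ns_n\|^2},\tag{5.1}$$
with $\theta_n=0$ if $P_ns_n=0$. This is the Rayleigh quotient of $s_n$ with two corrections. The projection excludes the phase eigenvalue, and the square-root term dominates the nonlinear error.

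Fix an update period $K\ge1$. Block $j$ consists of the steps $(j-1)K<n\le jK$. Put
$$\ell_1=\tfrac12,\qquad \ell_{j+1}=\max\{\ell_j,\theta_{jK}\},\qquad \widehat a_j=1-q(\ell_j).$$
Throughout block $j$ use $q_n=1-a_j$, where
$$\text{Greedy: }\ a_j=\widehat a_j,\qquad\qquad\text{Optimistic: }\ a_j=\widehat a_j-\min\{\widehat a_j/2,\ B/j\}.$$

**Theorem 5.1 (Matching upper bound and the effect of a margin).** There are constants $B\ge1$ and $C$, depending only on $K$, with the following property. For every regular instance there is a neighborhood of $\mathcal O^\star$ in $\mathcal U$ from which both methods are well defined and converge to a point of $\mathcal O^\star$. For all $n\ge0$:

(a) Greedy is a $(1,0)$-rule, and $\|g_n\|\le Cq_\star^n\exp(C\sqrt{an})\,\|g_0\|$.

(b) Optimistic is a $(1,BK)$-rule, and $\|g_n\|\le C(n+1)^Cq_\star^n\|g_0\|$.

In the linearized dynamics, both residual bounds hold from every start when $\theta_n$ is replaced by the largest Ritz value on any span of past secants containing $s_n$.

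The proof uses an energy that does not increase while the parameters are fixed. It is indefinite on modes above the current estimate, but the Rayleigh inequality makes it positive on the realized state. Its growth is then charged to changes in the estimate. Consistency is never needed. See Appendix C.

**Corollary 5.2 (Iteration counts).** Let $\lambda_+\in[0.9,1)$ and $\kappa\le\kappa_\sigma$. Consider the worst case over regular instances with edge $\lambda_+$ and sufficiently close starts. For large $L$, the best $(\sigma,\kappa)$-rule needs
$$\frac{L+\Theta(\sqrt L)}{\log(1/q_\star)}$$
steps to reduce the residual by $e^{-L}$, with implied constants depending only on $\sigma$. Optimistic needs at most $(L+O(\log(L/a)))/\log(1/q_\star)$ steps.

This follows by solving the bounds of Theorems 4.1 and 5.1 for $n$, with $K=1$ and $a\le\log(1/q_\star)\le2a$.

## 6 DISCUSSION AND CONCLUSION

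The conditional guarantee of Anonymous (2026) can be made unconditional near a regular solution, at the cost of a small correction to the estimator. With zero margin and a fixed conditioning threshold, it cannot be improved to an oracle bound with dimension-free polynomial overhead. A vanishing margin makes that improvement possible.

The results are local, and the neighborhoods depend on the instance. The lower bound concerns the family (2.1). It does not cover Ritz extraction with unlimited cancellation, and its explicit instances are general frames rather than short-time Fourier transforms. Its constants are unoptimized and very small, so it identifies a growth order and does not predict losses at practical horizons. The sharp constant in the exponent and the critical constant in the margin remain open.

## REPRODUCIBILITY STATEMENT

No experiments or computer calculations are used. Appendices A–C contain the proofs.

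## REFERENCES

Anonymous. Geometry determines local acceleration in Griffin–Lim phase retrieval. Under review for ICLR 2027, 2026.

C. Austin, S. Pollock, and Y. Zhu. Dynamically accelerating the power iteration with momentum. *Numer. Linear Algebra Appl.*, 2024.

J. V. Cavalcanti, L. Lessard, and A. C. Wilson. Adaptive acceleration without strong convexity priors or restarts. Preprint, 2025.

P. Chen, A. Fannjiang, and G.-R. Liu. Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. *J. Fourier Anal. Appl.*, 24, 2018.

D. W. Griffin and J. S. Lim. Signal estimation from modified short-time Fourier transform. *IEEE Trans. Acoust. Speech Signal Process.*, 32, 1984.

R. Gu. Superlinear convergence of cyclic gradient methods with historical Ritz step sizes. arXiv:2610.32705, 2026.

L. A. Hageman and D. M. Young. *Applied Iterative Methods*. Academic Press, 1981.

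D. Kim and J. A. Fessler. Adaptive restart of the optimized gradient method for convex optimization. *J. Optim. Theory Appl.*, 178, 2018.

P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 27, 1982.

I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

R. Nenov, D.-K. Nguyen, P. Balazs, and R. I. Boţ. Accelerated Griffin–Lim algorithm: a fast and provably converging numerical method for phase retrieval. *IEEE Trans. Signal Process.*, 72, 2024.

B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 15, 2015.

N. Perraudin, P. Balazs, and P. L. Søndergaard. A fast Griffin–Lim algorithm. In *WASPAA*, 2013.

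D. S. Scott. How to make the Lanczos algorithm converge slowly. *Math. Comp.*, 33, 1979.

D. Zheng and S. Chen. Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions. arXiv:2610.06150, 2026.

## A PROJECTION GEOMETRY AND BASIC IDENTITIES

*Proof of Proposition 3.1.* (a) Coordinatewise, $iV=V^\perp$, so $P_V(ix)=i(x-P_Vx)$. Apply the complex-linear map $P_{\mathcal U}$. Multiplication by $i$ thus exchanges the eigenspaces for $\lambda$ and $1-\lambda$. In particular, $\ker J=\mathbb Rc^\star\subset\mathcal N$. Since $\dim_{\mathbb R}\mathcal U\ge4$, there is also a pair of eigenvalues $\lambda,1-\lambda$ in $(0,1)$.

(b) Take unit magnitudes and $c^\star=\mathbf 1\in\mathbb C^{2M+1}$, so $V=i\mathbb R^{2M+1}$. Choose a real orthonormal basis $f_1,f_1',\dots,f_M,f_M'$ of $\mathbf1^\perp$. Put
$$v_j=\sqrt{1-\lambda_j}\,f_j+i\sqrt{\lambda_j}\,f_j',\qquad \mathcal U=\operatorname{span}_{\mathbb C}\{\mathbf1,v_1,\dots,v_M\}.$$
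Then $Jv_j=P_{\mathcal U}(i\sqrt{\lambda_j}f_j')=\lambda_jv_j$, and likewise $J(iv_j)=(1-\lambda_j)iv_j$. The remaining eigenvectors $\mathbf1$ and $i\mathbf1$ have eigenvalues $0$ and $1$. □

We record three identities. First,
$$\mu(x):=1-\Lambda(1-x)=\frac{x^2}{2-x},\qquad x\le\mu'(x)\le3x\quad(0\le x\le1).\tag{A.1}$$
Second, put $\pi_n=G(c_n)-t_n$, $b=q(1+q)/(3-q)$ and $k=q+b=4q/(3-q)$. Note that $b\le q$. Iteration (2.1) gives, exactly,
$$s_n=k_n\pi_{n-1}-g_{n-1},\qquad \pi_n=b_n\pi_{n-1}-g_n,\qquad\pi_0=-g_0 .\tag{A.2}$$
Third, in the linearized dynamics $g_n=g_{n-1}+Hs_n$, and $\Delta_n=e_n-e_{n-1}$ satisfies
$$\Delta_n=\gamma_n\big(\lambda\alpha_{n-1}\Delta_{n-1}-(1-\lambda)e_{n-1}\big),\qquad\Delta_0=0 .\tag{A.3}$$

## B PROOF OF THE LOWER BOUND

### B.1 Comparison of schedules

*Proof of Lemma 4.2.* As long as the responses are positive, put
$$r_m=1-\frac{e_m}{e_{m-1}},\qquad\psi_m=\frac{\alpha_mr_m}{1-r_m},\qquad\Gamma_m=-\lambda\,\partial_\lambda r_m ,$$
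with $\psi_0=0$. By (A.3), $r_1=\gamma_1(1-\lambda)$ and $\Gamma_1=\gamma_1\lambda$. For $m\ge2$,
$$r_m=\gamma_m(1-\lambda+\lambda\psi_{m-1}),\qquad\Gamma_m=\gamma_m\lambda\big(1+\alpha_{m-1}\Phi(r_{m-1},\Gamma_{m-1})\big),$$
where
$$\Phi(r,\Gamma)=\frac{\Gamma-r(1-r)}{(1-r)^2},\qquad\partial_r\Phi=\frac{2\Gamma-1+r}{(1-r)^3}.$$
For $0\le r<1$ and $\Gamma\ge1/2$, the function $\Phi$ is positive and nondecreasing in both variables. Also, $\alpha$ and $\gamma$ increase with $q$. Induction on $m$ gives, throughout $[\lambda_0,1)$,
$$0<r_m\le\bar r_m<1,\qquad\tfrac12\le\Gamma_m\le\bar\Gamma_m .\tag{B.1}$$
Here $\bar r_m<1$ follows from $\bar\Gamma_m>0$ and the hypothesis at $\lambda_0$. The claims now follow from
$$e_m=\prod_{l\le m}(1-r_l),\qquad\lambda\,\partial_\lambda\log e_m=\sum_{l\le m}\frac{\Gamma_l}{1-r_l}.\qquad\square$$

The proof also shows that $r_m$ and $\psi_m$ are nonincreasing in $\lambda$.

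### B.2 The barrier schedule

Put $D=\lceil4000/\sigma\rceil$, and for $j\ge1$ define
$$S_j=\lceil D^4j/a\rceil,\qquad T_j=DS_j,\qquad h_j=D^2/S_j^2,\qquad n_j=T_1+\dots+T_j,\qquad n_0=0 .$$
Take an instance with eigenvalues $\lambda_1<\dots<\lambda_M=\lambda_+$ satisfying
$$h_j\le\log(\lambda_{j+1}/\lambda_j)\le2h_j .$$
Proposition 3.1(b) provides one. Any sufficiently dense spectrum also contains such eigenvalues. We have
$$h_j\le\frac{a^2}{D^6j^2},\qquad\frac{D^5j}{a}\le T_j\le\frac{2D^5j}{a},\qquad\lambda_+-\lambda_j\le\frac{4a^2}{D^6j}.\tag{B.2}$$

Stage $j$ consists of the steps $n_{j-1}<n\le n_j$. Its last $S_j$ steps form its *short part*, and the others its *long part*. Set
$$\bar q_n=q(\lambda_je^{o_n}),\qquad o_n=\begin{cases}1/(50T_j^2)&\text{in the long part,}\\1/(50S_j^2)&\text{in the short part.}\end{cases}$$
This schedule is nondecreasing.

Since $\lambda_+\ge0.9$, we have $q_\star\ge0.6$. By (A.1), on the range $|\lambda-\lambda_+|\le a^2/10$,
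$$|q(\lambda)-q_\star|\le a/8,\qquad\frac1{4a}\le q'(\lambda)\le\frac2a .\tag{B.3}$$
Hence $\bar q_n\ge0.55$. In stage $j$, we get $\log(q_\star/\bar q_n)\le16a/(D^6j)$. This bound sums to at most $1$ over the stage, so
$$\bar\Pi_n:=\prod_{m\le n}\bar q_m\ \ge\ e^{-j}q_\star^n\qquad(n\le n_j).\tag{B.4}$$

Write $\bar e_n(\lambda)=\bar\Pi_nu_n(\lambda)$, with $\bar q_0=\bar q_1$ and $u_{-1}=\bar q_0$. Then (A.3) becomes
$$u_n+u_{n-1}=\tau_n(3u_{n-1}-u_{n-2}),\qquad\tau_n=\frac{\lambda}{\lambda_j}e^{-o_n-\zeta_n},\qquad\zeta_n=\log\frac{3-\bar q_{n-1}}{3-\bar q_n}.\tag{B.5}$$
The term $\zeta_n$ vanishes except at the first step of each part. By (B.2) and (B.3), at those steps
$$0\le\zeta_n\le\bar q_n-\bar q_{n-1}\le\frac{16a}{D^6j^2}\le\frac1{50T_j}.\tag{B.6}$$

### B.3 One stage

Let $\rho_n(\lambda)=1-u_{n-1}(\lambda)/u_n(\lambda)$.

**Lemma B.1.** For every $j\le M$, the response $\bar e_n(\lambda_j)$ is positive and $\bar r_n(\lambda_j)\le1/2$ for $1\le n\le n_j$. Moreover:

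(a) During stage $j$, $u(\lambda_j)$ never falls below its value at time $n_{j-1}$. It grows by a factor at least $D^2/8$ over the stage, and by a factor at most $4$ over the short part.

(b) If $j<M$, then $\rho_n(\lambda_{j+1})\ge\sqrt{h_j}/4$ throughout the short part of stage $j$.

*Proof.* We use induction on $j$ and drop the index from $S,T,h$. At the start of the stage, $\rho:=\rho_{n_{j-1}}(\lambda_j)\ge\sqrt h/4$. For $j=1$ this holds because $\rho=1-\bar q_1\ge7a/8$. For $j>1$ it follows from (b). Thus $\rho T\ge D^2/4$. Positivity and the bound on $\bar r$ at earlier times follow by monotonicity in $\lambda$.

(a) Count time $t$ from the start of the stage, and rescale so that $u_0=1$. The difference $d_t=u_t-u_{t-1}$ satisfies $d_0=\rho$ and
$$d_t-d_{t-1}=-(1-\tau_t)(2u_{t-1}+d_{t-1}),\qquad0\le1-\tau_t\le o_t+\zeta_t .$$
Suppose $2u+d>0$ before time $t$. Then $d_t\le\rho$ and $u_t\le1+\rho t$, and $2u+d\le5\rho T$ up to time $t$.

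By (B.6), the sum of $o+\zeta$ is at most $3/(50T)$ over the long part, and at most $3/(50T)+1/(50S)$ over the stage. Hence
$$d_t\ge0.7\rho\ \text{ in the long part},\qquad d_t\ge0.7\rho-0.1\rho D\ \text{ in the short part}.$$
In the short part, $t>T/2$ and the extra loss in $u_t$ is at most $0.1\rho DS=0.1\rho T$. So in both parts
$$1+\rho t/2\le u_t\le1+\rho t,\qquad 2u_t+d_t>0 .$$
This closes the induction on $t$ and proves (a). It also gives $u_t/u_{t-1}\ge1-0.4/S\ge0.95$. Therefore $1-\bar r_t\ge0.55\cdot0.95>1/2$.

(b) For $\lambda=\lambda_{j+1}$ we have $\tau_n\ge1+h/2-\zeta_n$. By (B.5),
$$\rho_n=\phi\big(\tau_n(2+\rho_{n-1})-2\big),\qquad\phi(x)=\frac{x}{1+x}.$$
Suppose $\rho_{n-1}\ge0$. The argument of $\phi$ is then at least $x=\min\{\rho_{n-1},\sqrt h/2\}+h-3\zeta_n$. Since $3\zeta_n\le\sqrt h/8$ and $h\le D^{-6}$, we have $|x|\le0.6\sqrt h$ and $\phi(x)\ge x-h/2$. Thus
$$\rho_n\ge\min\{\rho_{n-1},\sqrt h/2\}+h/2-3\zeta_n .$$
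By monotonicity in $\lambda$, the sequence starts at a value at least $\sqrt h/4$. It is positive after the first step. The remaining $T-S-1\ge1/\sqrt h$ steps of the long part raise it to at least $\sqrt h/2$. The short part contains only one nonzero $\zeta_n$, so the sequence stays above $\sqrt h/4$ there. □

### B.4 The initial direction

Let $v_j$ be unit eigenvectors for $\lambda_j$, and put $\delta=\sigma/(60D)$. Take $v=\sum_jw_jv_j$ with $w_1=1$. Define the remaining weights by requiring that
$$R_j(n):=\frac{w_{j+1}\bar e_n(\lambda_{j+1})}{w_j\bar e_n(\lambda_j)}\quad\text{satisfies}\quad R_j(n_j)=\delta .$$
By Lemma 4.2, $R_j$ is nondecreasing on $[0,n_j]$. By Lemma B.1(b), $u(\lambda_{j+1})$ grows by a factor at least $e^{S_j\sqrt{h_j}/4}=e^{D/4}$ over the short part. So $R_j$ grows there by at least $e^{D/4}/4\ge D$. Therefore
$$R_j(n)\le\delta\quad(n\le n_j),\qquad R_j(n)\le\delta/D\quad(n\le n_j-S_j).\tag{B.7}$$
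In particular, $w_{j+1}\le\delta w_j$ and $\|v\|\le2$.

The amplitudes $A_j=w_ju_{n_{j-1}}(\lambda_j)$ satisfy $A_1=1$ and
$$A_{j+1}\ge\delta\,(D^2/8)\,A_j\ge e^2A_j .\tag{B.8}$$

### B.5 No rule overtakes the barrier

*Proof of Theorem 4.1.* Put $\kappa_\sigma=1/(6400D^{10})$. We first treat the linearized dynamics from $c^\star+v$, and prove by induction that $q_n\le\bar q_n$ for $n\le n_M$.

Let $n$ lie in stage $j$, and assume the claim for earlier steps. For $m<n$ and $\lambda\ge\lambda_j$, (A.2) gives the modal secant
$$-s_m(\lambda)=e_{m-1}(\lambda)\big[(k_m+1)(1-\lambda)(1-\psi_{m-1})+k_m\psi_{m-1}\big].$$
By (B.1) and Lemma B.1, $0\le\psi_{m-1}\le1/2$. Since $\psi_{m-1}$ is nonincreasing in $\lambda$, the bracket is positive and at most twice its value at $\lambda_j$.

Lemma 4.2 and (B.7) now give, for $1\le l\le M-j$,
$$|\langle s_m,v_{j+l}\rangle|\le2\delta^l\sqrt{50S_j^2o_n}\ |\langle s_m,v_j\rangle| .$$
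The square root equals $1$ in the short part and $1/D$ in the long part. Let $F=(J-\lambda_jI)_+^{1/2}$. Since $\lambda_{j+l}-\lambda_j\le2lh_j$ and $\sum_ll\delta^{2l}\le2\delta^2$,
$$\|Fs_m\|^2\le800D^2\delta^2o_n\|s_m\|^2\le\tfrac14\sigma^2o_n\|s_m\|^2 .\tag{B.9}$$
By the triangle inequality, every combination $x$ allowed in (2.2) has $\|Fx\|^2\le o_n\|x\|^2/4$. Hence $\widehat\lambda_n\le\lambda_j+o_n/4$.

We use only the weaker bound $\widehat\lambda_n\le\lambda':=\lambda_j+o_n/2$. The right side of (2.3) is nondecreasing in $\widehat q_n$, and $n\ge j^2/a$ when $j\ge2$. So
$$q_n\le q(\lambda')+\kappa_\sigma\min\{2a,1/n\}\le q(\lambda')+2\kappa_\sigma a/j^2 .$$
On the other hand, $\lambda_je^{o_n}-\lambda'\ge o_n/4$. By (B.2) and (B.3),
$$\bar q_n-q(\lambda')\ge\frac{o_n}{16a}\ge\frac{a}{3200D^{10}j^2}=\frac{2\kappa_\sigma a}{j^2}.$$
This completes the induction.

For $n$ in stage $j$, the $v_j$-component of $g_n$ is $(1-\lambda_j)(1-\psi_n)w_je_n(\lambda_j)$. Lemma 4.2, Lemma B.1(a), (B.4) and (B.8) yield
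$$\|g_n\|\ge\tfrac12(1-\lambda_+)\,\bar\Pi_nA_j\ge\tfrac12(1-\lambda_+)\,q_\star^ne^{j-2}.$$
Also $\|g_0\|\le2(1-\lambda_1)\le4(1-\lambda_+)$. Finally, $n\le2D^5j^2/a$ and $n_M\ge M^2/a$. This proves the linearized bound with $c_\sigma=(2D^5)^{-1/2}$ and prefactor $1/(8e^2)>1/60$.

Now start the nonlinear iteration at $c^\star+\epsilon v$. Up to time $n_M$, the vectors $s_m,y_m,g_m$ equal $\epsilon$ times their linearized values plus $O(\epsilon^2)$, uniformly over schedules in $[0,1]^{n_M}$. For schedules below the barrier, the linearized secants are nonzero, and hence bounded away from zero by compactness. So (B.9) and $y_m=Js_m$ hold with uniform relative error $O(\epsilon)$.

Condition (2.2) amplifies these errors by at most $1/\sigma$. Thus $\widehat\lambda_n\le\lambda_j+o_n/4+O(\epsilon)\le\lambda'$ for small $\epsilon$, and the same induction applies. The prefactor $1/100$ absorbs the error in $g_n$. □

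## C PROOF OF LOCAL RATE RECOVERY

Sections C.1–C.5 treat the linearized dynamics. They use only that the estimates are nondecreasing and satisfy
$$\tfrac12\le\ell_j\le\lambda_+,\qquad\langle s_{jK},Hs_{jK}\rangle\ge(1-\ell_{j+1})\|s_{jK}\|^2 .\tag{C.1}$$
These conditions hold for the Ritz values in the last sentence of Theorem 5.1. Note that $q_n\ge q(1/2)>1/5$. Constants $C$ depend only on $K$ and may change from line to line.

### C.1 A bound valid for every schedule

For real $h,e,d$, put $d'=(1-h)d-2he$ and $e'=e+d'$. Expansion gives
$$2he'^2+(1-h)d'^2=2he^2+(1-h)d^2-(1-h)h^2(2e+d)^2 .\tag{C.2}$$

**Lemma C.1.** For every schedule, $\|g_n\|\le2\|g_0\|$ and $\langle\pi_n,H\pi_n\rangle\le2\|g_0\|^2$.

*Proof.* Fix a mode, and put $h=1-\lambda$ and $F_n=2he_n^2+\lambda\Delta_n^2$. Apply (C.2) with $e=e_{n-1}$ and $d=2\alpha_{n-1}\Delta_{n-1}$, so that $|d|\le|\Delta_{n-1}|$. By (A.3),
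$$(e_n,\Delta_n)=(1-\gamma_n/2)\,(e,0)+(\gamma_n/2)\,(e',d').$$
Convexity gives $F_n\le F_{n-1}$, so $F_n\le2h$ and $|e_n|\le1$. The modal residual $h(e_n+\alpha_n\Delta_n)$ therefore has modulus at most $2h$. Also $\pi_n^2=(\lambda\alpha_n\Delta_n-he_n)^2\le F_n$, so $h\pi_n^2\le2h^2$. Sum over modes. □

Since $\log(1/q_\star)\le5a$, this proves both residual bounds for $n\le C/a$.

### C.2 An indefinite energy

Fix $q\ge q(1/2)$ and put $\eta=I-J/\Lambda(q)$, whose spectrum lies in $[-1,1]$. Give the state $(\pi,g)$ the coordinates
$$u=k\pi-g,\qquad z=-\frac{(1+q)g+(1-q)u}{q}.\tag{C.3}$$
Here $u$ is the next secant. We have $(k+1)\Lambda(q)=3q$ and $k+1-b=1+q$. Using these in (A.2), a step with parameter $q$ sends $(u,z)$ to $q(u',z')$, where
$$u'=u+z-3\eta u,\qquad z'=z-2\eta u .\tag{C.4}$$

**Lemma C.2.** There is a smooth family of positive definite quadratic forms $Q_\eta$ on $\mathbb R^2$, $-1\le\eta\le1$, such that
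$$\mathcal L_\eta(u,z)=2\eta u^2+Q_\eta(\eta u,z)$$
does not increase under the scalar map (C.4).

*Proof.* For $\eta<1$, apply (C.2) with $h=\eta$, $e=u$ and $d=(z-\eta u)/(1-\eta)$. Then $e'=u'$ and $d'=(z'-\eta u')/(1-\eta)$. Hence $2\eta u^2+(z-\eta u)^2/(1-\eta)$ does not increase. Multiplying by $1+\eta/2$ gives the required form, with
$$Q_\eta(x,z)=x^2+\frac{1+\eta/2}{1-\eta}(z-x)^2 .$$
For $0<\eta<1$ this energy is positive definite, so (C.4) has spectral radius at most one. At $\eta=1$ its eigenvalues are $-1$ and $0$. It therefore has smooth real eigen-coordinates for $\eta\le1$ near $1$. There, take $\mathcal L_\eta$ to be a large multiple of the sum of their squares. Join the two choices by a smooth partition of unity in $\eta$. □

For vectors, let $\mathcal L$ be the sum of these forms over an orthonormal eigenbasis, and put
$$U=\|u\|,\qquad Z^2=\|z\|^2+\|\eta u\|^2 .$$
Then $\mathcal L=2\langle u,\eta u\rangle+Q$, with $Q$ comparable to $Z^2$. Under (C.4),
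$$\mathcal L'\le\mathcal L,\qquad Z'\le CZ,\qquad U'\le U+CZ .\tag{C.5}$$
For the oracle, $\eta\succeq0$. Hence $Z\le C\|g_0\|$ at all times and $U\le C(n+1)\|g_0\|$. By (C.3), $\|g_n\|\le C(1+an)q_\star^n\|g_0\|$.

### C.3 One block

Let $\Pi_n=q_1\cdots q_n$. At *checkpoint* $j$, apply (C.3) to $(\pi_{jK-1},g_{jK-1})/\Pi_{jK-1}$ with $q=1-a_j$. This defines $\mathcal L_j,U_j,Z_j$. Put
$$\mathcal E_j=\mathcal L_j+\frac{2\big(\mu(a_j)-\mu(a_{j+1})\big)}{\Lambda(1-a_j)}U_j^2=Q+\frac{2\langle u,(H-\mu(a_{j+1}))u\rangle}{\Lambda(1-a_j)}.$$
Define the relative margin and the relative parameter change by
$$\varepsilon_j=1-a_j/\widehat a_j,\qquad\delta_j=|a_{j+1}-a_j|/a_j .$$
For both methods $a_{j+1}\le2a_j$, so $\delta_j\le1$. Since $u$ is a multiple of $s_{jK}$, (C.1) and (A.1) give
$$Z_j^2+\varepsilon_{j+1}a_{j+1}^2U_j^2\le C\mathcal E_j .\tag{C.6}$$

**Lemma C.3.** With constants independent of $B$,
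$$\mathcal E_{j+1}\le\mathcal E_j+C(\delta_j+\delta_{j+1})(\mathcal E_j+a_j^2U_j^2),\qquad U_{j+1}\le(1+C\delta_j)U_j+C\sqrt{\mathcal E_j},\tag{C.7}$$
and
$$\|g_n\|^2\le C\,\Pi_{jK-1}^2(\mathcal E_j+a_j^2U_j^2)\qquad\text{for }jK-1\le n\le(j+1)K-1 .\tag{C.8}$$

*Proof.* Between checkpoints there is one step (C.4), a change of coordinates, and $K-1$ further steps (C.4). The steps are controlled by (C.5).

For the change of coordinates, put $x=a_j\delta_j\le a_j$. The map (C.3) is invertible and smooth in $q\in[1/5,1]$. So, with scalar coefficients,
$$\tilde u=(1+O(x))u+O(x)z,\qquad\tilde z=(1+O(x))z+O(x)u .$$
By (A.1), $\tilde\eta=(1-\varsigma)\eta+\varsigma I$ with $|\varsigma|\le Ca_jx$.

It follows that $u$, $z$ and $\eta u$ each change by at most $Cx(U+Z)$. Hence $Q$ changes by at most $Cx(Z^2+ZU+xU^2)$. Since $|\langle u,\eta u\rangle|\le UZ$, the term $\langle u,\eta u\rangle$ changes by at most $Cx(Z^2+ZU+a_jU^2)$. Altogether,
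$$\mathcal L_{j+1}\le\mathcal L_j+C\delta_j(Z_j^2+a_j^2U_j^2).$$
Until the next checkpoint, we also have $U\le(1+C\delta_j)U_j+CZ_j$ and $Z\le C(Z_j+a_jU_j)$.

Finally, $|\mathcal E_j-\mathcal L_j|\le C\delta_ja_j^2U_j^2$. Combining these estimates with (C.6) gives (C.7). Solving (C.3) for $g$ gives (C.8). □

### C.4 Greedy tuning

Here $a_j$ is nonincreasing and at least $a$. Fix a checkpoint $m\ge1/a$ and put
$$\omega=\sqrt{a/m},\qquad\omega_j=\vartheta(a_j-a)+\omega,\qquad\Psi_j=\mathcal E_j+\omega_j^2U_j^2 ,$$
where $\vartheta\in(0,1]$ is chosen below. The weights are nonincreasing and $\omega_j\le a_j$. By (C.7),
$$\Psi_{j+1}\le\Psi_j\Big(1+C_0\omega_j+C_0(\delta_j+\delta_{j+1})\frac{a_j^2}{\omega_j^2}\Big),\tag{C.9}$$
with $C_0\ge1$ independent of $\vartheta$. Take $\vartheta=1/C_0$.

The function $W(x)=x^2/(x-a+\omega)^2$ is nonincreasing for $x\ge a$. We have $a_j^2/\omega_j^2\le\vartheta^{-2}W(a_j)$ and $\delta_j\le\log(a_j/a_{j+1})$. So for any $i\le m$,
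$$\sum_{j=i}^{m-1}(\delta_j+\delta_{j+1})W(a_j)\le2\int_a^{a_i}\frac{W(x)}x\,dx\le2\log\frac{a_i}a+\frac{4a}\omega .$$
Also $m\omega=a/\omega=\sqrt{am}$, and
$$\frac{\Pi_{mK-1}}{\Pi_{iK-1}}\le q_\star^{(m-i)K}\exp\Big(-\sum_{j=i}^{m-1}(a_j-a)\Big).$$

To bound the starting value, note that for $n\le iK$, (A.2) and Lemma C.1 give $\|\pi_n\|\le(1-a_i)\|\pi_{n-1}\|+2\|g_0\|$. Hence $a_i\|\pi_n\|\le2\|g_0\|$. With $s=s_{iK}$, Lemma C.1 then gives
$$\Pi_{iK-1}^2\Psi_i\le C\big(\|g_{iK-1}\|^2+a_i^2\|s\|^2+\langle s,Hs\rangle\big)\le C\|g_0\|^2 .\tag{C.10}$$
Multiply the inequalities (C.9), and use (C.8) with $a_m/\omega_m\le C\sqrt{am}$. For $mK-1\le n\le(m+1)K-1$, we obtain
$$\|g_n\|^2\le C\|g_0\|^2\,q_\star^{2(m-i)K}e^{C\sqrt{am}}\Big[\Big(\frac{a_i}a\Big)^{C_1}\exp\Big(-\sum_{j=i}^{m-1}(a_j-a)\Big)\Big].\tag{C.11}$$

It remains to choose $i$. For $l\ge1$, let level $l$ consist of the indices $j<m$ with $2^la<a_j\le2^{l+1}a$. Call the level *long* if it has more than $C_1(l+1)2^{1-l}/a$ members. Let $i$ be the first index that belongs to a long level, satisfies $a_i\le2a$, or equals $m$.

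The earlier levels are not long, so $i\le C/a$. If $i=m$, Lemma C.1 suffices. If $a_i\le2a$, the bracket in (C.11) is at most $2^{C_1}$. If $i$ begins a long level $l$, the sum in the bracket is at least $C_1(l+1)$, and the bracket is at most one. Since $q_\star^{-iK}\le C$, bound (a) follows.

### C.5 Optimistic tuning

Now $1/\varepsilon_j=\max\{2,j\widehat a_j/B\}$, so $1/\varepsilon_{j+1}\le2/\varepsilon_j$. By (C.6) and (C.7),
$$\mathcal E_{j+1}\le\mathcal E_j\Big(\frac{\widehat a_j}{\widehat a_{j+1}}\Big)^2\exp\Big(C\frac{\delta_j}{\varepsilon_j}+C\frac{\delta_{j+1}}{\varepsilon_{j+1}}\Big).\tag{C.12}$$
In the definition of $a_j$, change first $j$ and then $\widehat a_j$. This gives $|a_{j+1}-a_j|\le\varepsilon_j\widehat a_j/j+\widehat a_j-\widehat a_{j+1}$. Hence
$$\frac{\delta_j}{\varepsilon_j}\le\frac2j+4\log\frac{\widehat a_j}{\widehat a_{j+1}}+\frac{2j}B(\widehat a_j-\widehat a_{j+1}).$$
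Put $X=\sum_{j\le m}(\widehat a_j-a)$. Summation by parts gives $\sum_{j\le m}j(\widehat a_j-\widehat a_{j+1})\le X$. Therefore
$$\mathcal E_m\le C(m/a)^Ce^{C_2X/B}\|g_0\|^2 ,$$
with $C_2\ge1$ independent of $B$. Take $B=C_2$.

In block $j$ we have $q_n/q_\star\le\exp(-(\widehat a_j-a)+5B/j)$, so $\Pi_{mK-1}\le Cm^Cq_\star^{mK}e^{-X}$. By (C.6), $a_m^2U_m^2\le C(m/a^2)\mathcal E_m$. Substituting into (C.8) gives
$$\|g_n\|\le C(m/a)^Cq_\star^n\|g_0\|\qquad\text{for }mK-1\le n\le(m+1)K-1 .$$
This proves bound (b) when $m\ge1/a$. Lemma C.1 covers the earlier times.

### C.6 The nonlinear iteration

Below, $C_*$ may depend on the instance, but not on time or on the starting point.

**The estimate never exceeds the edge.** Suppose $c_n$ is near the orbit and $x=\|g_n\|+\|s_n\|$ is small. Both $c_n$ and $c_{n-1}$ are within $C_*x$ of the orbit point nearest to $c_n$. Linearizing there gives
$$\langle s_n,s_n-y_n\rangle\ge(1-\lambda_+)\|P_ns_n\|^2-C_*x\|s_n\|^2 .$$
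The correction in (5.1) dominates the last term, so $\theta_n\le\lambda_+$. The numerator in (5.1) is then nonnegative. Hence $\theta_n\le\langle s_n,y_n\rangle/\|s_n\|^2$ whenever $P_ns_n\ne0$. So, while the iterates stay in this regime, Greedy is a $(1,0)$-rule and Optimistic is a $(1,BK)$-rule.

**Induction hypothesis.** Suppose that before time $N$ the iterates are near the orbit, the estimates are at most $\lambda_+$, and the claimed residual bound holds. Put $\varrho=(1+q_\star)/2$. By (A.2),
$$\|g_n\|+\|\pi_n\|+\|s_{n+1}\|\le C_*\|g_0\|\varrho^n .$$
The state grows by at most a constant factor per step. So this estimate, and the bound $\theta_n\le\lambda_+$, extend to $n\le N+1$ when $\|g_0\|$ is small.

Choose $c^\star$ to be the orbit point nearest to $c_N$. Summing secants gives $\|c_n-c^\star\|\le C_*\|g_0\|\varrho^n$ for $n\le N+1$. Put $\chi_n=C_*(\|g_0\|\varrho^n)^{1/2}$. Then:

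- $\|g_n-g_{n-1}-Hs_n\|\le\chi_n\|s_n\|$.
- The component of $g_n$ along $ic^\star$ has size at most $\chi_n\|g_n\|$. Indeed $\langle g_n,ic_n\rangle=0$, since $P_{\mathcal M}$ preserves the phase of each coordinate.
- By (5.1), the transverse part of $s_{jK}$ satisfies (C.1) up to an error $\chi_{jK}\|s_{jK}\|^2$.

**Perturbed energy inequalities.** Define $\mathcal E_j,U_j,Z_j$ from the transverse part of the normalized state. Let $\nu_j$ be the norm of the full normalized state at checkpoint $j$. Let $p_j$ be the size of the phase component of its $\pi$-coordinate.

Add $C\chi_{jK}\nu_j^2$ to $\mathcal E_j$, which restores (C.6). The two inequalities (C.7) then hold with additional errors $C\chi_{jK}\nu_j^2$ and $C\chi_{jK}\nu_j$, respectively. Since $b_n\le q_n$, (A.2) gives $p_{j+1}\le p_j+C\chi_{jK}\nu_j$. Moreover, $\nu_j^2\le C(U_j^2+Z_j^2+p_j^2)$.

Let $m$ be the last checkpoint with $mK-1\le N$, and suppose $m\ge1/a$. For Greedy, $\nu_j^2\le C_*m(\Psi_j+p_j^2)$. So (C.9) holds for $\Psi_j+p_j^2$ with the extra factor $1+C_*m\chi_{jK}$. Using $\log(1+x)\le\sqrt x$,
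$$\sum_j\log(1+C_*m\chi_{jK})\le C_*\|g_0\|^{1/4}\sqrt m\le\sqrt{am}$$
for small $\|g_0\|$.

For Optimistic, (C.6) gives $\nu_j^2\le C_*j(\mathcal E_j+p_j^2)$. So (C.12) holds for $\mathcal E_j+p_j^2$ with the extra factor $1+C_*j\chi_{jK}$. The product of these factors is at most $2$ for small $\|g_0\|$.

In both cases the error in (C.8) is absorbed as well, because $m\chi_{mK}$ is uniformly small.

**Closing the induction.** Lemma C.1 and the starting bounds, including (C.10), were used only at times $n\le C/a$. Over those finitely many steps, the nonlinear run differs by $O(\|g_0\|^2)$ from the linearized run with the same schedule, uniformly in the schedule. The phase components are $O(\|g_0\|^2)$ there. So those bounds persist up to a factor $2$.

Sections C.4 and C.5 now give the residual bound at time $N$ with a constant depending only on $K$. The constant assumed in the induction hypothesis affects only $C_*$, and hence only the size of the neighborhood. This closes the induction.

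Finally, the secants are summable and the residuals tend to zero, so $c_n$ converges to a point of $\mathcal O^\star$. This proves Theorem 5.1. □
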